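# Cut-Free Analytic Tableaux for Justification Logics Beyond the Modal Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give cut-free tableaux for every extension of the justification logic $\mathsf J$ by finitely many normal realizations of modal reduction principles, with or without the axiom jD, provided that it proves no formula $p\to s{:}p$. This covers the justification logics of the modal cube and all their finite combinations with Geach axioms. The tableaux are sound and complete for every constant specification. They use only ordinary subformulas and subterms of the root and of the constant specification, together with one auxiliary symbol. For finite constant specifications, proof search terminates and provability is coNP-complete. With the empty constant specification, the logics have Lyndon interpolation for propositional variables. Dropping normality, or admitting one axiom with two premises, can make the logic undecidable.

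## 1 Introduction

Justification logics replace the modal formula $\Box A$ by formulas $t{:}A$, where the term $t$ records a reason for $A$. They originate in Artemov's Logic of Proofs $\mathsf{LP}$ [1], the explicit version of $\mathsf{S4}$. The best studied ones correspond to the *modal cube*, which consists of the extensions of $\mathsf K$ by some of the axioms D, T, 4, B and 5. The family is much larger than this, since Fitting [8] found justification counterparts for all Geach logics.

Tableaux for $\mathsf{LP}$ are due to Fitting [7], Renne [15] and Finger [6], and Ghari [9] extended them to the cube. The analytic systems of [9] keep a restricted cut rule, and their subformula property refers to a set that can be infinite even for the empty constant specification. The sequel [10] makes this set finite for finite constant specifications, and again keeps restricted cuts. Both analytic systems are incomplete for $\mathsf{JD}$ (see Example 3.6). In [11], tableaux and interpolation are obtained for variants in which application is annotated with a formula. Decision procedures for logics of the cube are also studied by Kuznets [12] and, for negative introspection with finite constant specifications, by Studer [17]. We know of no analytic calculus or decision procedure for the Geach family as a whole.

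Our purpose is to strengthen the completeness and subformula theorems of [9] and to extend them to an infinite class of logics. A *modal reduction principle* [3] is a scheme $MX\to NX$, where $M$ and $N$ are strings of boxes and diamonds. We admit any finite set of normal realizations of such principles, as long as the resulting logic is *proper*, that is, proves no formula $p\to s{:}p$. Every combination of cube axioms and Geach axioms is proper. Each proper logic receives two tableau systems, and neither contains a cut rule.

The first system (Section 3.1) has one-premise rules read directly from the axioms. It never introduces a new implication, and it yields an interpolation theorem. It does introduce new terms.

The second system (Section 3.2) works only with $A$, $t{:}A$, $*{:}A$ and their negations. Here $A$ is a subformula, and $t$ a subterm, of the root or of the constant specification, and $*{:}A$ says that some term justifies $A$. One rule has a side condition. For a finite constant specification this condition is decidable in polynomial time, branches have quadratic length, and provability is coNP-complete. Section 3.3 shows what goes wrong when the hypotheses are removed.

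## 2 Justification logics

*Terms* are built from justification variables and constants by finitely many operations. These include the binary $\cdot$ and $+$, and may include nullary operations. *Formulas* are given by
$$A::=p\mid\bot\mid\neg A\mid A\to A\mid t{:}A .$$

A *modality* is a finite word whose letters are $\neg$ and *boxes* $t{:}$. The empty word is written $\varepsilon$. A modality is *even* or *odd* according to its number of negations. A box in a modality is even or odd according to the number of negations to its left.

A *kernel* is a propositional variable, $\bot$, or an implication. Every formula is uniquely of the form $wK$, with $w$ a modality and $K$ a kernel. Its parity is that of $w$.

Axiom schemes are written with a formula metavariable $X$ and term metavariables $\xi,\eta,\zeta,\dots$. A *pattern* is built from term metavariables by the operations.

**Definition 2.1.** Let $\alpha,\beta$ be modalities of the same parity whose boxes carry patterns. The pair $(\alpha,\beta)$ is *normal* if the even boxes of $\alpha$ and the odd boxes of $\beta$, taken together, carry pairwise distinct metavariables. In that case the scheme $\alpha X\to\beta X$ is a *reduction axiom*.

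This is Artemov's normality condition [1]: negative occurrences of $\Box$ are realized by distinct variables. The remaining boxes may carry arbitrary patterns.

**Definition 2.2.** The logic $\mathsf J$ has the rule Modus Ponens and the following axioms:

- **Taut.** The propositional tautologies.
- **Sum.** $\xi{:}X\to(\xi+\eta){:}X$ and $\xi{:}X\to(\eta+\xi){:}X$.
- **jK.** $s{:}(A\to B)\to(t{:}A\to(s\cdot t){:}B)$.

A *reduction logic* is an extension of $\mathsf J$ by finitely many reduction axioms and possibly by

- **jD.** $t{:}\bot\to\bot$.

The Sum schemes are themselves reduction axioms, and we count them among the reduction axioms of every such logic. Further examples are:

- **jT.** $\xi{:}X\to X$.
- **j4.** $\xi{:}X\to\ !\xi{:}\xi{:}X$.
- **jB.** $\neg X\to\bar?\xi{:}\neg\xi{:}X$.
- **j5.** $\neg\xi{:}X\to\ ?\xi{:}\neg\xi{:}X$.
- **jG$^{k,l,m,n}$.** $\neg f_1{:}\cdots f_k{:}\neg\xi_1{:}\cdots\xi_l{:}X\to g_1{:}\cdots g_m{:}\neg\eta_1{:}\cdots\eta_n{:}\neg X$.

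In the last scheme, which follows [8], we have $k,l,m,n\ge0$, and each $f_i$ and $g_j$ is a new operation applied to $\xi_1,\dots,\xi_l,\eta_1,\dots,\eta_n$. It realizes the Geach axiom $\Diamond^k\Box^lX\to\Box^m\Diamond^nX$. Any other modal reduction principle, such as McKinsey's $\Box\Diamond X\to\Diamond\Box X$, gives a reduction axiom in the same way.

From now on $\mathsf{JL}$ is a reduction logic. A *constant specification* $\mathcal{CS}$ is a set of formulas $c_n{:}\cdots c_1{:}A$, where $n\geq 1$, the $c_i$ are constants and $A$ is an axiom instance. We shall not need downward closure. The logic $\mathsf{JL}_{\mathcal{CS}}$ has the members of $\mathcal{CS}$ as additional axioms.

A *valuation* assigns truth values to all formulas and respects $\bot$, $\neg$ and $\to$. A *model* is a valuation that satisfies all axiom instances of $\mathsf{JL}$. These are the basic models of [2], a variant of Mkrtychev's models [14]. Completeness and compactness of propositional logic give the following.

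**Theorem 2.3.** $\mathsf{JL}_{\mathcal{CS}}\vdash F$ if and only if $\mathcal{CS}\cup\{\neg F\}$ has no model.

We shall treat the reduction axioms as a rewriting system.

**Definition 2.4.** The *productions* of $\mathsf{JL}$ are the pairs $(\alpha,\beta)$ and $(\neg\beta,\neg\alpha)$, where $\alpha X\to\beta X$ is a reduction axiom of $\mathsf{JL}$, or $X\to\neg\neg X$, or $\neg\neg X\to X$. For a production $(\ell,r)$, a substitution $\sigma$ of terms for metavariables, and a formula $A$, we write
$$(\ell\sigma)A\Rightarrow(r\sigma)A.$$
The reflexive and transitive closure of $\Rightarrow$ is $\Rightarrow^*$.

**Lemma 2.5.**

1. Every production is normal.
2. Rewriting preserves kernel and parity. Whether $uK\Rightarrow^*vK$ holds does not depend on the kernel $K$.
3. Rewriting preserves truth in every valuation that satisfies the reduction axioms.
4. If $A\Rightarrow^*B$, then $\neg B\Rightarrow^*\neg A$.

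*Proof.* The first three items follow from the definitions. For the fourth it suffices to consider one step. A step by $(\alpha,\beta)$ is reversed by $(\neg\beta,\neg\alpha)$. A step by $(\neg\beta,\neg\alpha)$ is reversed by an instance of $\neg\neg\alpha X\Rightarrow\alpha X\Rightarrow\beta X\Rightarrow\neg\neg\beta X$. ∎

**Definition 2.6.** $\mathsf{JL}$ is *proper* if there is no term $s$ with $p\Rightarrow^*s{:}p$.

We show after Lemma 3.2 that this agrees with the description in the Introduction.

**Lemma 2.7.** $\mathsf{JL}$ is proper in each of the following cases.

1. The normal modal logic axiomatized by its reduction axioms, with every box replaced by $\Box$, does not prove $p\to\Box p$.
2. Its reduction axioms are among Sum, jT, j4, jB, j5 and the schemes jG$^{k,l,m,n}$.

*Proof.* For (1), replacing all boxes by $\Box$ turns each rewriting step into an implication provable in that modal logic.

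For (2), inspect the even productions $(\ell,r)$. For Sum, j4 and j5, both $\ell$ and $r$ end in a box. In all other cases $r$ does not end in a box. We show by induction that if $p\Rightarrow^*wp$, then $w$ does not end in a box. Consider a step $(\ell\sigma)A\Rightarrow(r\sigma)A$ in such a sequence. If $A\neq p$, the last letter of the modality is unchanged. If $A=p$, then $\ell$ is even and does not end in a box, so $r$ does not end in a box either. ∎

## 3 Tableaux

In Sections 3.1 and 3.2, $\mathsf{JL}$ is a proper reduction logic and $\mathcal{CS}$ is an arbitrary constant specification, unless stated otherwise.

### 3.1 $\mathsf{JL}^r$-tableaux

A $\mathsf{JL}^r$-tableau for a set $\Gamma$ of formulas is a finite tree, grown by adding members of $\Gamma$ to branches and by applying the rules of Table 1.

$$
\frac{A\to B}{\neg A\ \mid\ B}\,(T{\to})\qquad
\frac{\neg(A\to B)}{A,\ \neg B}\,(F{\to})\qquad
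\frac{s{:}(A\to B)}{\neg t{:}A\ \mid\ (s\cdot t){:}B}\,(App)\qquad
\frac{A}{B}\,(R)
$$

**Table 1.** Rules of $\mathsf{JL}^r$. In $(App)$, $t$ is any term. In $(R)$, $A\Rightarrow B$.

A branch, or a set of formulas, is *closed* if it contains $\bot$, or a formula and its negation, or, when jD is an axiom, a formula $t{:}\bot$. A tableau is closed if all its branches are. A $\mathsf{JL}^r_{\mathcal{CS}}$*-proof* of $F$ is a closed tableau for $\mathcal{CS}\cup\{\neg F\}$.

**Theorem 3.1 (Soundness).** If $\Gamma$ has a closed $\mathsf{JL}^r$-tableau, then $\Gamma$ has no model.

*Proof.* A model of the premise of a rule satisfies one of its alternatives. For $(App)$ this is jK, and for $(R)$ it is Lemma 2.5(3). No model satisfies a closed branch. ∎

For completeness we use Hintikka sets, as in [16]. A set $H$ is *saturated* if it is not closed and, for each rule instance whose premise is in $H$, it includes one of the alternatives.

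The construction below rests on two facts. The reduction axioms only relate formulas with the same kernel. Properness lets us leave an implication unjustified unless $H$ demands otherwise.

**Lemma 3.2 (Model Existence).** Every saturated set $H$ has a model.

*Proof.* By induction on the size of a kernel $K$, we define $v$ on all formulas with kernel $K$. First define a truth value $b(K)$:

- $b(p)=1$ iff $p\in H$;
- $b(\bot)=0$;
- $b(A\to B)=1$ iff $v(A)=0$ or $v(B)=1$.

The last clause is legitimate because $A$ and $B$ have smaller kernels. Let $U_K$ consist of the even formulas $C$ with kernel $K$ such that
$$C\in H,\qquad\text{or}\qquad b(K)=1\ \text{ and }\ K\Rightarrow^*C .$$
For even $C$ with kernel $K$, put $v(C)=1$ iff $C\in U_K$. For odd $C$ with kernel $K$, put $v(C)=1$ iff $\neg C\notin U_K$.

*The map $v$ is a valuation.* The set $U_K$ is closed under $\Rightarrow$. Hence $C\in U_K$ iff $\neg\neg C\in U_K$, and so $v$ respects negation.

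We prove the following three statements together, by induction on $K$:

(a) $K\in H$ implies $b(K)=1$, and $\neg K\in H$ implies $b(K)=0$.

(b) $v(K)=b(K)$.

(c) $v(C)=1$ for every $C\in H$ with kernel $K$.

For variables and $\bot$, statement (a) holds because $H$ is not closed. For implications it follows from saturation and from (c) for smaller kernels.

For (b), if $b(K)=1$ then $K\in U_K$. If $b(K)=0$, then $K\notin H$ by (a), and so $K\notin U_K$.

Statement (c) is immediate for even $C$. Let $C\in H$ be odd, and suppose that $\neg C\in U_K$. Since $\neg C\notin H$, we have $b(K)=1$ and $K\Rightarrow^*\neg C$. By Lemma 2.5(4), $C\Rightarrow\neg\neg C\Rightarrow^*\neg K$. Thus $\neg K\in H$, which contradicts (a).

By (b), $v$ respects $\bot$ and $\to$. By (c), it satisfies $H$.

*The reduction axioms hold.* It is enough to show that $\Rightarrow$ preserves truth under $v$. Let $C\Rightarrow C'$, with kernel $K$. If these formulas are even, use the closure of $U_K$. If they are odd and $C'$ is false, then $\neg C'\in U_K$. Lemma 2.5(4) gives $\neg C\in U_K$, so $C$ is false.

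*The axiom jK holds.* Suppose that $s{:}(A\to B)$ is true, so that it lies in $U_{A\to B}$. By properness and Lemma 2.5(2), it cannot be obtained by rewriting $A\to B$. Hence it belongs to $H$. For every $t$, saturation puts $\neg t{:}A$ or $(s\cdot t){:}B$ in $H$, and that formula is true by (c).

*The axiom jD holds if it is present.* In that case $t{:}\bot\notin H$. Since $b(\bot)=0$, we get $t{:}\bot\notin U_\bot$. ∎

The set $\{C\mid p\Rightarrow^*C\}$ is saturated, since all its members are even and have kernel $p$. The model built from it makes $p$ true and every $s{:}p$ false. Together with Lemma 2.5(3), this shows that a reduction logic is proper exactly when $\mathsf{JL}_\emptyset$ proves no formula $p\to s{:}p$.

**Theorem 3.3 (Completeness).** If $\Gamma$ has no model, then it has a closed $\mathsf{JL}^r$-tableau. Hence $\mathsf{JL}_{\mathcal{CS}}\vdash F$ if and only if $F$ has a $\mathsf{JL}^r_{\mathcal{CS}}$-proof.

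*Proof.* Suppose that $\Gamma$ has no closed tableau. Tableaux are finite, so $\Gamma$ extends to a maximal set $H$ with no closed tableau. This set is not closed.

Suppose that $H$ contains the premise of a rule instance and includes none of its alternatives. By maximality, the union of $H$ with any one alternative has a closed tableau. Placing these tableaux below an application of the rule gives a closed tableau for $H$, a contradiction. Thus $H$ is saturated, and Lemma 3.2 gives a model of $\Gamma$.

The second assertion follows from Theorems 2.3 and 3.1. ∎

**Corollary 3.4.** The unrestricted cut rule, which splits a branch into $A\mid\neg A$, is admissible. The kernel of every formula in a $\mathsf{JL}^r$-tableau for $\Gamma$ is a subformula of a member of $\Gamma$.

*Proof.* Cut is sound, so its admissibility follows from Theorem 3.3. Rule $(R)$ preserves kernels, and the other rules pass from a kernel $A\to B$ to the kernels of $A$ and $B$. ∎

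Since every rule has one premise, Maehara's method (see [18]) applies. The polarity of an occurrence of a propositional variable is defined as usual, with boxes preserving polarity.

**Theorem 3.5 (Interpolation).** Suppose that $\mathsf{JL}_\emptyset\vdash A\to B$. Then there is a formula $C$ such that $\mathsf{JL}_\emptyset$ proves $A\to C$ and $C\to B$, and every propositional variable occurring positively (negatively) in $C$ occurs positively (negatively) in both $A$ and $B$.

No condition is imposed on the terms in $C$.

*Proof.* Let a closed tableau begin with the finite set $\Gamma_1\cup\Gamma_2$. By induction on the number of rule applications, we find a formula $C$ that is true in all models of $\Gamma_1$ and false in all models of $\Gamma_2$. Moreover, a variable occurring in $C$ will occur with the same polarity in $\Gamma_1$ and with the opposite polarity in $\Gamma_2$.

If $\Gamma_1$ is closed, take $\bot$. If $\Gamma_2$ is closed, take $\neg\bot$. If a formula and its negation lie on different sides, take the one that lies in $\Gamma_1$.

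Otherwise consider the first rule application. Add each alternative to the side that contains the premise, and apply the induction hypothesis. Take the disjunction of the resulting formulas if that side is $\Gamma_1$, and their conjunction if it is $\Gamma_2$. The truth conditions hold because the rule is sound. The polarity condition holds because every variable in a conclusion occurs in the premise with the same polarity.

Finally, take $\Gamma_1=\{A\}$ and $\Gamma_2=\{\neg B\}$. ∎

### 3.2 $\mathsf{JL}^*$-tableaux

The rules $(App)$ and $(R)$ may introduce terms that do not occur in the root. Simply forbidding such terms loses completeness.

**Example 3.6.** The formula $F=x{:}(p\to\bot)\to\neg y{:}p$ is a theorem of $\mathsf{JD}_\emptyset$, by jK and the instance $(x\cdot y){:}\bot\to\bot$ of jD. It has no proof in the analytic systems for $\mathsf{JD}_\emptyset$ of [9, Section 3.2] and [10].

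Indeed, the restrictions in those systems allow only the terms $x$ and $y$ in a tableau for $\neg F$. So their rules for application and sum cannot be used. Take a valuation in which $x{:}(p\to\bot)$ and $y{:}p$ are the only true formulas of the form $t{:}A$, and read the expression $[t,A]$ of [10] as $t{:}A$. This valuation satisfies $\neg F$, and all the remaining rules are sound for it. Some branch therefore stays open.

We shall represent all the missing terms by one symbol $*$. Fix a set $\Gamma$ of formulas. Let $\mathcal S$ be the set of its ordinary subformulas, and $\mathcal T$ the set of subterms of the terms occurring in it.

**Definition 3.7.** An *entry* is an expression
$$A,\qquad\neg A,\qquad t{:}A\qquad\text{or}\qquad\neg t{:}A,\qquad\text{where }A\in\mathcal S\text{ and }t\in\mathcal T\cup\{*\}.$$
A valuation satisfies $*{:}A$ if it satisfies $t{:}A$ for some term $t$. Otherwise it satisfies $\neg{*}{:}A$.

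We need to know when one entry can be rewritten into another, and for this the symbol $*$ is too coarse. Suppose that one production creates $f(\xi){:}\neg\xi{:}$ and the next consumes $\eta{:}\neg g(\eta){:}$. Both modalities look like $*{:}\neg{*}{:}$, but the equations $\eta=f(\xi)$ and $\xi=g(\eta)$ have no solution. To exclude such cycles we give the missing terms rational ranks.

**Definition 3.8.** Let $D$ be the disjoint union of $\mathcal T$ and $\mathbb Q$. A *$D$-word* is a modality whose boxes carry elements of $D$.

A *$D$-instance* of a production is obtained as follows. Choose a map $\theta$ from its metavariables to $D$. Then replace the pattern $\tau$ in each box by a *value* $d\in D$ satisfying one of these conditions:

1. $\tau$ is a metavariable and $d=\theta(\tau)$.
2. $\tau$ is not a metavariable, $\theta$ maps all its metavariables into $\mathcal T$, and $d=\tau\theta\in\mathcal T$.
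3. $\tau$ is not a metavariable, $d\in\mathbb Q$, and $d>\theta(\xi)$ for each metavariable $\xi$ of $\tau$ with $\theta(\xi)\in\mathbb Q$.

Write $uw\rightsquigarrow vw$ when $(u,v)$ is a $D$-instance and $w$ is a $D$-word.

For an entry $N$ and $d\in\mathbb Q$, let $N[d]$ be the modality of $N$ with $*$, if present, replaced by $d$. For entries $N$ and $N'$, write $N\rhd N'$ if they have the same kernel and $N[d]\rightsquigarrow^*N'[d']$ for some $d,d'\in\mathbb Q$.

For $s,t\in\mathcal T\cup\{*\}$, let $s\odot t$ be $s\cdot t$ if this is a term in $\mathcal T$, and $*$ otherwise. The rules of $\mathsf{JL}^*$ are given in Table 2.

$$
\frac{A\to B}{\neg A\ \mid\ B}\,(T{\to})\qquad
\frac{\neg(A\to B)}{A,\ \neg B}\,(F{\to})\qquad
\frac{s{:}(A\to B)}{\neg t{:}A\ \mid\ (s\odot t){:}B}\,(App^*)\qquad
\frac{N}{N'}\,(R^*)
$$

**Table 2.** Rules of $\mathsf{JL}^*$. In $(App^*)$, $s,t\in\mathcal T\cup\{*\}$. In $(R^*)$, $N\rhd N'$.

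Tableaux, proofs, closed sets and saturated sets are defined as before, now for entries. In the presence of jD, the entry $*{:}\bot$ also closes a branch. In a proof of $F$, the sets $\mathcal S$ and $\mathcal T$ are those of $\Gamma=\mathcal{CS}\cup\{\neg F\}$.

**Example 3.9.** The formula of Example 3.6 has the following proof, by $(F{\to})$ and then $(App^*)$ with $t=y$.
$$
\begin{array}{c}
\neg\big(x{:}(p\to\bot)\to\neg y{:}p\big)\\
x{:}(p\to\bot)\\
\neg\neg y{:}p\\
\swarrow\qquad\searrow\\
\begin{array}{ccc}\neg y{:}p&\qquad&*{:}\bot\\ \otimes&&\otimes\end{array}
\end{array}
$$
For a use of $(R^*)$, extend $\mathsf{JD}$ by the density axiom $\xi{:}\eta{:}X\to f(\xi,\eta){:}X$, and take the root $\neg\neg x{:}y{:}z{:}\bot$. We have
$$\neg\neg x{:}y{:}z{:}\ \rightsquigarrow\ x{:}y{:}z{:}\ \rightsquigarrow\ 1{:}z{:}\ \rightsquigarrow\ 2{:}\ .$$
So one application of $(R^*)$ gives $*{:}\bot$ and closes the tableau.

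The next lemma shows that cycles are the only obstacle to turning ranks back into terms. This is where normality is used.

**Lemma 3.10 (Lifting).** Let $v$ be a valuation that satisfies the reduction axioms. If $N\rhd N'$ and $v$ satisfies $N$, then $v$ satisfies $N'$.

*Proof.* Suppose that $v$ satisfies $N$ and not $N'$. Let $K$ be their kernel, and let
$$N[d]=w_0\rightsquigarrow w_1\rightsquigarrow\dots\rightsquigarrow w_k=N'[d'].$$
Let step $i$ use the production $(\ell_i,r_i)$. Rename metavariables so that different steps share none. A single map $\theta$ then serves for all steps.

*The two ends.* Add a step $0$ that creates $w_0$ from a word $r_0$, and a step $k+1$ that deletes $w_k$ by a word $\ell_{k+1}$. These words are the modalities of $N$ and $N'$ respectively, with $*$ replaced as follows.

- If $N=*{:}A$, use a term $s$ such that $s{:}A$ is true.
- If $N=\neg{*}{:}A$, use a fresh metavariable with $\theta$-value $d$.
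- If $N'=\neg{*}{:}B$, use a term $s'$ such that $s'{:}B$ is true.
- If $N'=*{:}B$, use a fresh metavariable with $\theta$-value $d'$.

The terms in $r_0$ and $\ell_{k+1}$ are regarded as patterns without metavariables. For every substitution $\sigma$,
$$(r_0\sigma)K\ \text{ is true and }\ (\ell_{k+1}\sigma)K\ \text{ is false.}\tag{1}$$

*The equations.* Follow an individual box through the sequence. It is created at a position of some $r_i$, and it stays untouched until it is deleted at a position of some $\ell_j$ with $j>i$. It thus has one value in $D$ and two patterns. We shall find a substitution $\sigma$ that makes the two patterns of every box equal.

The letters to the right of a box do not change while it exists, and all the words $w_0,\dots,w_k$ have the same parity. Hence the box is even in $r_i$ exactly when it is even in $\ell_j$.

Suppose that its value is a rational $a$. If the box is even, its pattern in $\ell_j$ is a metavariable. If it is odd, its pattern in $r_i$ is a metavariable. This follows from Lemma 2.5(1) and, at the two ends, from the choice of $r_0$ and $\ell_{k+1}$. Call this metavariable $\xi$, call the other pattern $\tau$, and record the equation $\xi=\tau$. The recorded equations have two properties.

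(i) No metavariable is the left side of two equations. This holds by normality, since different steps share no metavariables.

(ii) In the equation of a box with value $a$, we have $\theta(\xi)=a$. Either $\tau$ is a metavariable with $\theta(\tau)=a$, or $\tau$ is not a metavariable and each of its metavariables has its $\theta$-value in $\mathcal T$ or in the rationals below $a$.

*Solving the equations.* Put $\sigma(\xi)=\theta(\xi)$ whenever $\theta(\xi)\in\mathcal T$. Treat the finitely many rational values of $\theta$ in increasing order. Given $\xi$ with $\theta(\xi)=a$, follow the equations
$$\xi=\xi_1,\quad\xi_1=\xi_2,\quad\dots$$
for as long as the right side is a metavariable. By (i) this chain is uniquely determined, and by (ii) all its metavariables have value $a$.

If the chain reaches an equation whose right side $\tau$ is not a metavariable, put $\sigma(\xi)=\tau\sigma$. This term is already defined, by (ii). Otherwise the chain loops, or stops at a metavariable that has no equation. In these cases put $\sigma(\xi)=x$, for one fixed justification variable $x$. Metavariables on the same chain receive the same term, so $\sigma$ solves all recorded equations.

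If the value of a box is a term $t\in\mathcal T$, then $\sigma$ sends both of its patterns to $t$. This follows from conditions 1 and 2 of Definition 3.8, and is immediate at the two ends.

So $\sigma$ assigns a single term to every box. Replacing the values by these terms turns the sequence into
$$(r_0\sigma)K\Rightarrow^*(\ell_{k+1}\sigma)K .$$
By Lemma 2.5(3), this contradicts (1). ∎

**Theorem 3.11 (Soundness).** If $\Gamma$ has a closed $\mathsf{JL}^*$-tableau, then $\Gamma$ has no model.

*Proof.* Argue as in Theorem 3.1. Rule $(R^*)$ is sound by Lemma 3.10. For $(App^*)$, suppose that a model satisfies $s{:}(A\to B)$ and $t{:}A$. Replace each $*$ by a witnessing term, obtaining terms $s'$ and $t'$. By jK the model satisfies $(s'\cdot t'){:}B$, and hence $(s\odot t){:}B$. ∎

We turn to completeness. Let $\Lambda$ be the set of formulas $A$, $\neg A$, $t{:}A$ and $\neg t{:}A$, where $A\in\mathcal S$ and $t$ is any term. Put $t^\circ=t$ if $t\in\mathcal T$, and $t^\circ=*$ otherwise. In a formula $L\in\Lambda$, only the outermost box can carry a term outside $\mathcal T$. Let $L^\circ$ be the entry obtained by replacing such a term by $*$.

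**Lemma 3.12.** If $L_1,L_2\in\Lambda$ and $L_1\Rightarrow^*L_2$, then $L_1^\circ\rhd L_2^\circ$.

*Proof.* Let $\rho(t)=t$ for $t\in\mathcal T$. For $t\notin\mathcal T$, let $\rho(t)\in\mathbb Q$ be the number of symbols of $t$. Apply $\rho$ to the boxes of all modalities in the rewriting sequence.

A step with substitution $\sigma$ becomes a step by a $D$-instance with $\theta=\rho\circ\sigma$. Indeed, metavariables satisfy condition 1. Let $\tau$ be any other pattern. If $\tau\sigma\in\mathcal T$, condition 2 holds because $\mathcal T$ is closed under subterms. Otherwise condition 3 holds, because $\tau\sigma$ is longer than $\sigma(\xi)$ for each $\xi$ in $\tau$. ∎

**Lemma 3.13.** If a saturated set $H$ of entries includes $\Gamma$, then $\Gamma$ has a model.

*Proof.* Put
$$H'=\{C\mid L\Rightarrow^*C\text{ for some }L\in\Lambda\text{ with }L^\circ\in H\}.$$
By Lemma 3.12 and saturation under $(R^*)$,
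$$L\in H'\iff L^\circ\in H\qquad\text{for all }L\in\Lambda.\tag{2}$$
In particular $\Gamma\subseteq H'$. By Lemma 3.2 it suffices to show that $H'$ is saturated for $\mathsf{JL}^r$. It is closed under $(R)$ by definition.

Suppose that $C,\neg C\in H'$. Choose $L\in\Lambda$ with $L^\circ\in H$ and $L\Rightarrow^*\neg C$. Then $C\Rightarrow\neg\neg C\Rightarrow^*\neg L$, so $\neg L\in H'$. If $\neg L\in\Lambda$, then by (2) the set $H$ contains both $L^\circ$ and $\neg L^\circ$. Otherwise $L=\neg L_1$ with $L_1\in\Lambda$. Then $\neg L\Rightarrow L_1$, and $H$ contains both $L_1^\circ$ and $\neg L_1^\circ$. Either case contradicts the saturation of $H$.

Every member of $H'$ has its kernel in $\mathcal S$. Hence any member of the form
$$\bot,\qquad t{:}\bot,\qquad A\to B,\qquad\neg(A\to B)\qquad\text{or}\qquad s{:}(A\to B)$$
belongs to $\Lambda$. By (2), it follows that $H'$ is not closed and that it is saturated under $(T{\to})$ and $(F{\to})$.

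Finally, let $s{:}(A\to B)\in H'$ and let $t$ be any term. Then $s^\circ{:}(A\to B)\in H$, so $H$ contains $\neg t^\circ{:}A$ or $(s^\circ\odot t^\circ){:}B$. Since $\mathcal T$ is closed under subterms, $s^\circ\odot t^\circ=(s\cdot t)^\circ$. By (2), $H'$ contains $\neg t{:}A$ or $(s\cdot t){:}B$. ∎

**Theorem 3.14 (Completeness and subformula property).** Let $\mathsf{JL}$ be a proper reduction logic and $\mathcal{CS}$ any constant specification. Then $\mathsf{JL}_{\mathcal{CS}}\vdash F$ if and only if $F$ has a $\mathsf{JL}^*_{\mathcal{CS}}$-proof.

Such a proof contains no cuts. Each of its expressions is $A$, $t{:}A$, $*{:}A$ or the negation of one of these, where $A$ is a subformula and $t$ a subterm of $\mathcal{CS}\cup\{\neg F\}$.

*Proof.* Let $\Gamma=\mathcal{CS}\cup\{\neg F\}$. If $\Gamma$ has a closed tableau, then $F$ is provable by Theorems 3.11 and 2.3.

Suppose that it has none. The maximality argument of Theorem 3.3, with $\mathcal S$ and $\mathcal T$ kept fixed, extends $\Gamma$ to a saturated set of entries. By Lemma 3.13 and Theorem 2.3, $F$ is not provable.

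The members of $\Gamma$ are entries, and every rule of Table 2 leads from an entry to entries. This proves the last assertion. ∎

If $\mathcal{CS}$ is infinite, the theorem can be applied to the finite part of $\mathcal{CS}$ used in any given Hilbert proof of $F$.

It remains to decide the side condition of $(R^*)$. We use the saturation method for pushdown systems [4], which Clemente and Lasota [5] extended to alphabets such as the ordered rationals. We include a direct proof of the case we need.

**Lemma 3.15.** For fixed $\mathsf{JL}$ and finite $\Gamma$, the relation $\rhd$ is computable in time polynomial in the size of $\Gamma$.

*Proof.* Let $h\ge1$ bound the lengths of both sides of all productions. Let $W$ consist of the $D$-words of length at most $h$ and the initial segments of the words $N[d]$, for entries $N$ and $d\in\mathbb Q$. Thus $W$ is closed under initial segments. Let $\sqsubseteq$ be the least relation on $W$ such that:

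(a) it contains all $D$-instances;

(b) it is reflexive and transitive;

(c) if $u\sqsubseteq v$, $a$ is a letter, and $ua,va\in W$, then $ua\sqsubseteq va$.

We claim that $\sqsubseteq$ coincides with $\rightsquigarrow^*$ on $W$. One inclusion holds because $\rightsquigarrow^*$ satisfies (a)–(c). For the other, let $u\rightsquigarrow^*v$ with $u,v\in W$. We use induction on the number of steps, with a subinduction on the length of $u$.

If there are no steps, use (b). If some step rewrites the entire word, its two words form a $D$-instance and lie in $W$. Apply the induction hypothesis to the parts before and after that step, and use (a) and (b). In the remaining case no step touches the last letter. Delete this letter from every word, apply the subinduction hypothesis, and use (c). This proves the claim.

Let $W_0$ consist of the words of $W$ whose rationals lie in $\{1,\dots,3h\}$. It has polynomial size. Both $W$ and conditions (a)–(c) are invariant under order automorphisms of $\mathbb Q$. Each word of $W$ contains at most $h$ rationals, so any single application of (a)–(c) involves at most $3h$ rationals. An automorphism therefore moves that application into $W_0$.

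It follows that the restriction of $\sqsubseteq$ to $W_0$ is the least relation on $W_0$ that satisfies (a)–(c) there and is closed under order-preserving renaming of the rationals in a pair.

Whether a pair is a $D$-instance can be tested in polynomial time. Indeed, a production has boundedly many metavariables, and only the relative order of the rational values matters. So the least relation just described can be computed in polynomial time by iteration.

Finally, for entries with the same kernel, $N\rhd N'$ holds iff $N[d]\sqsubseteq N'[d']$ for some $d,d'\in\{1,2\}$. ∎

Call a tableau step *redundant* on a branch if one of its alternatives already lies on that branch.

**Theorem 3.16 (Termination and complexity).** Let $\mathsf{JL}$ be a proper reduction logic, let $\mathcal{CS}$ be finite, and let $n$ be the number of symbols in $\Gamma=\mathcal{CS}\cup\{\neg F\}$.

1. Every construction of a $\mathsf{JL}^*$-tableau for $\Gamma$ without redundant steps terminates, with at most $2n(n+2)$ steps on each branch. The finished tableau is closed if and only if $\mathsf{JL}_{\mathcal{CS}}\vdash F$.
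2. Provability in $\mathsf{JL}_{\mathcal{CS}}$ is coNP-complete. It remains in coNP when the finite set $\mathcal{CS}$ is part of the input.

*Proof.* There are at most $2|\mathcal S|(|\mathcal T|+2)\le2n(n+2)$ entries. A step that is not redundant adds a new entry to each resulting branch, which gives the bound. A finished branch that is not closed is saturated and includes $\Gamma$. So (1) follows from Theorem 3.11, Lemma 3.13 and Theorem 2.3.

By the same results, $F$ is unprovable exactly when some saturated set of entries includes $\Gamma$. Such a set has polynomial size, and by Lemma 3.15 it can be verified in polynomial time.

For hardness, extend any assignment of the propositional variables by $v(t{:}A)=v(A)$. This valuation satisfies jK and jD. It satisfies the reduction axioms because their two sides have equal parity. Hence it also satisfies $\mathcal{CS}$. A formula without boxes is therefore provable exactly when it is a tautology. ∎

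By Lemma 2.7(2), Theorems 3.5, 3.14 and 3.16 apply to every extension of $\mathsf J$ by finitely many of jT, jD, j4, jB, j5 and the Geach axioms.

### 3.3 Limits of the method

In Theorem 3.16, a finite constant specification cannot be replaced by a decidable one. Kuznets showed that $\mathsf{LP}_{\mathcal{CS}}$ is undecidable for some decidable $\mathcal{CS}$ (see [12]). We now consider the hypotheses on the axioms.

**Proposition 3.17.** Both tableau systems are incomplete for the improper reduction logic $\mathsf J+(X\to e{:}X)$, where $e$ is a nullary operation.

*Proof.* The set $\Gamma=\{x{:}p,\ q,\ \neg(e\cdot x){:}q\}$ has no model. Indeed, $q$ yields $p\to q$, hence $e{:}(p\to q)$, and hence $(e\cdot x){:}q$.

No kernel in $\Gamma$ is an implication, so only $(R)$ or $(R^*)$ can ever be applied. Take a valuation in which $q$ is true, and in which $t{:}A$ is true exactly when $t$ is not of the form $s\cdot s'$. It satisfies $\Gamma$ and the reduction axioms. By Lemmas 2.5(3) and 3.10, whose proofs do not use properness, no tableau for $\Gamma$ closes. ∎

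The next result excludes every effective terminating calculus for two slightly larger classes of logics.

**Theorem 3.18.** There are logics of each of the following kinds that are undecidable with the empty constant specification.

1. An extension of $\mathsf J$ by finitely many schemes $\tau{:}X\to\tau'{:}X$, which need not be normal.
2. An extension of a proper reduction logic by the single scheme
$$X\to(\xi{:}\neg\neg\eta{:}X\to\eta{:}X).\tag{3}$$

*Proof.* By [13], there is a two-counter machine for which it is undecidable, given $n$, whether it halts when started with counters $(n,0)$. Take nullary operations $\mathsf 0$, $\mathsf{halt}$ and $e$, a unary operation $\mathsf s$, and a binary operation $\mathsf q_i$ for each state $i$. Let $0$ be the initial state.

We encode the machine by finitely many pairs $(\tau,\tau')$ of patterns.

- An increment of the first counter gives $(\mathsf q_i(\xi,\eta),\ \mathsf q_j(\mathsf s\xi,\eta))$.
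- A conditional decrement of the first counter gives $(\mathsf q_i(\mathsf s\xi,\eta),\ \mathsf q_j(\xi,\eta))$ and $(\mathsf q_i(\mathsf 0,\eta),\ \mathsf q_k(\mathsf 0,\eta))$.
- Instructions for the second counter are treated symmetrically.
- A halting state $i$ gives $(\mathsf q_i(\xi,\eta),\ \mathsf{halt})$.

Call a substitution instance of such a pair a *move*. Let $R_n$ be the set of terms reachable by moves from $t_n=\mathsf q_0(\mathsf s^n\mathsf 0,\mathsf 0)$. The machine halts on $(n,0)$ iff $\mathsf{halt}\in R_n$. For each of the two logics, we show that this is equivalent to the provability of
$$F_n=t_n{:}p\to\mathsf{halt}{:}p .$$
The *summands* of $s+t$ are those of $s$ and those of $t$. Any other term is its own only summand. Neither term of a move is a sum or is $e$.

For the first logic, take $\tau{:}X\to\tau'{:}X$ for each pair. If $\mathsf{halt}\in R_n$, then $F_n$ is provable by following the moves. Otherwise, make $t{:}A$ true exactly when $A=p$ and $t$ has a summand in $R_n$. This valuation satisfies Sum and the new axioms. It satisfies jK because no implication is justified, and it falsifies $F_n$.

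For the second logic, take (3) together with the reduction axioms
$$\zeta{:}X\to e{:}\neg\neg\tau'{:}\tau{:}X\quad\text{for each pair }(\tau,\tau'),\tag{4}$$
$$\xi{:}\eta{:}X\to\xi{:}X.\tag{5}$$
The modal versions of (4) and (5) are theorems of $\mathsf{S4}$, so they define a proper reduction logic by Lemma 2.7(1).

Let $(u,u')$ be a move. From $u{:}p$ we obtain $e{:}\neg\neg u'{:}u{:}p$ by (4), then $u'{:}u{:}p$ by (3), and then $u'{:}p$ by (5). Hence $F_n$ is provable if $\mathsf{halt}\in R_n$.

Suppose that $\mathsf{halt}\notin R_n$. Make $t{:}A$ true in exactly the following two cases:

(I) $t$ has a summand in $R_n$, and $A=s_1{:}\cdots s_k{:}p$ for some $k\ge0$ and terms $s_1,\dots,s_k$;

(II) $t$ has the summand $e$, and $A=\neg\neg u'{:}u{:}B$ for some move $(u,u')$ and some formula $B$.

Sum and jK hold as before. The consequent of (4) is always true. A true antecedent of (5) is of type (I), and then so is its consequent.

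For (3), let $A$ and $s{:}\neg\neg t{:}A$ be true. The latter formula is of type (II), so $A=u{:}B$ for some move $(u,t)$. Since $u$ is neither a sum nor $e$, the formula $u{:}B$ is of type (I) and $u\in R_n$. Hence $t\in R_n$, and $t{:}A$ is true by (I).

We have thus obtained a model that falsifies $F_n$. ∎

## 4 Conclusion

Every proper reduction logic has a cut-free tableau system with a subformula property relative to its constant specification. For finite constant specifications the system terminates and gives a coNP decision procedure, with a matching lower bound. This removes the restricted cuts from the analytic tableaux of [9, 10], repairs their treatment of jD, and extends them from the modal cube to a class containing all finite combinations of Geach axioms.

We have not settled whether improper reduction logics are decidable with finite constant specifications. Axioms with an implication inside a box, such as explicit forms of Löb's axiom, also lie outside our results.
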